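# HOW ROUGH CAN A TWO-PARAMETER MARTINGALE BE: AN INTEGRAL TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M$ be a square integrable martingale on the unit square, relative to two commuting filtrations. Its $\psi$-variation is the supremum of $\sum\psi(|M(R_i)|)$ over disjoint rectangles $R_i$. For nondecreasing $\psi$ with $\psi(0)=0$ and $\psi(x)x^{-2}\log(1/x)$ monotone near $0$, we prove that every such $M$ has almost surely finite $\psi$-variation if and only if $\int_0^1\psi(x)x^{-3}dx<\infty$. Thus Taylor's function $x^2/\log\log(1/x)$, which is right for one parameter, fails for two, and so does $x^2/\log(1/x)$. For $k$ rectangles, the worst case order of the sum of squared increments is $\log k$, to within a factor $\log\log k$. With $d$ parameters it lies between $(\log k)^{\lfloor d/2\rfloor}$ and $(\log k)^{2d}$.

## 1. Introduction

The question in the title comes from histograms. Chen, Davis and Rubin [7] showed that when $k$ rectangular cells of bounded eccentricity are chosen after a uniform sample of size $n$ has been seen, the total deviation of the cell counts is still of order $\sqrt{nk}$. After Poissonization these deviations are the increments of a martingale. Those authors report a martingale proof on the line, but their proof in the plane needs independent increments. We ask what remains when only the martingale property is kept and the cells may have any shape.

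Let $(\mathcal F^i_t)_{0\le t\le 1}$, $1\le i\le d$, be filtrations whose conditional expectations $E^i_t$ all commute. By a martingale we mean a process
$$M_z=E^1_{z_1}\cdots E^d_{z_d}f,\qquad z\in[0,1]^d,$$
with $f$ real and square integrable. A box is a product of intervals $(a_i,b_i]$, and $M(R)$ is the alternating sum of $M$ over the vertices of $R$. Vertices are always rational, so the choice of version is immaterial. For $d=2$, an important example is the *sheet integral* $M_z=\int_{[0,z]}\varphi\,dW$, where $W$ is the Brownian sheet, $\varphi$ is predictable and $E\int\varphi^2<\infty$. It has continuous paths [5].

Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(0)=0$. Put
$$V_\psi=\sup\sum\psi(|M(R_i)|),\qquad S_k=\sup\sum M(R_i)^2,\qquad Z_k=\sup\sum|M(R_i)|.$$
The first supremum is over all finite families of disjoint boxes, and the other two are over families of at most $k$ disjoint boxes. For $\psi(x)=x^p$, $V_\psi^{1/p}$ is the controlled $p$-variation of Friz and Victoir [9]. The variable $Z_k$ is the analogue of the statistic of [7].

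For $d=1$ these quantities are well understood. Lépingle [11] proved that the $p$-variation is finite for $p>2$. The jump inequality of Pisier and Xu [14] and Bourgain [3] gives $EZ_k\le C\sqrt k\,\|f\|_2$. Taylor [18] found that the exact variation function of Brownian motion is $x^2/\log\log(1/x)$, and by embedding, this function works for all martingales. With two parameters the answer has a different form.

**Theorem 1.** *Let $d=2$.*

*(a) If $\int_0^1\psi(x)x^{-3}dx<\infty$ and $\psi(x)x^{-2}\log(1/x)$ is monotone near $0$, then every martingale has $V_\psi<\infty$ almost surely.*

*(b) If $\int_0^1\psi(x)x^{-3}dx=\infty$, then some sheet integral has $V_\psi=\infty$ almost surely.*

For example, $x^2(\log 1/x)^{-\gamma}$ is admissible exactly when $\gamma>1$. The same is true of $x^2(\log 1/x)^{-1}(\log\log 1/x)^{-\gamma}$.

For a limited number of cells, let $a_d(k)$ be the supremum of $ES_k^{1/2}$ over all $d$-parameter martingales with $Ef^2\le1$. Write $LL(u)=\log\log(u+16)$. Unless otherwise indicated, $c$ and $C$ are positive constants depending at most on $d$.

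**Theorem 2.** *For $k\ge2$,*
$$c\log k\le a_2(k)^2\le C\,LL(k)\log k .$$
*If the supremum is restricted to sheet integrals, the lower bound still holds and the factor $LL(k)$ can be omitted.*

**Theorem 3.** *For $d\ge2$ and $k\ge2$,*
$$c(\log k)^{\lfloor d/2\rfloor}\le a_d(k)^2\le C(\log k)^{2d}.$$

So the power of the logarithm grows linearly with $d$. We have not determined it for $d\ge3$, and we do not know whether $LL(k)$ is needed in Theorem 2. For the histogram statistic we obtain
$$c\sqrt k\,(\log k)^{\lfloor (d-1)/2\rfloor/2}\le\sup_{Ef^2\le 1}EZ_k\le C\sqrt k\,(\log k)^d. \tag{1.1}$$
Already for $d=2$ there is a martingale with $EZ_k/\sqrt k\to\infty$. The square root law of [7] therefore holds for martingales up to logarithms, but not exactly.

The closest earlier results for several parameters are Cairoli's maximal inequality [4], the path regularity theorems of Bakry [1] and Millet and Sucheston [12], and the oscillation inequalities surveyed by Mirek, Szarek and Wright [13], in which the indices are fixed in advance. Kosz, Langowski, Mirek and Plewa [10] point out the lack of a satisfactory multiparameter theory of variation and jumps, even for martingales.

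The difficulty is that a stopping time for one parameter destroys the martingale property in the other. We treat one coordinate as time and cut the other axis into cells as time passes. A rectangle with a large increment must then either witness a new cut or carry substantial quadratic variation. About $\lambda^{-2}$ cuts suffice at level $\lambda$, and summing over the levels gives the integral in Theorem 1. A critical branching process shows that all the levels can contribute at once.

## 2. Proof of Theorem 1

We begin with part (a), assuming $Ef^2\le1$. We work on a finite rational grid, relabelled $\{0,\dots,N\}^2$. No estimate will depend on the grid. An interval $(a,b]$ is now the set of *sites* $a+1,\dots,b$. Put $M^*=\max_R|M(R)|$. Cairoli's inequality [4], which is Doob's inequality applied in each parameter, gives $E(M^*)^2\le C$.

The second coordinate is time, and we write $E_t$ for $E^2_t$. Define
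$$Y_t(I)=M(I\times(0,t]),\qquad D_t=Y_t-Y_{t-1},$$
$$q(I\times J)=\sum_{t\in J}\big(D_t(I)^2+E_{t-1}D_t(I)^2\big).$$
Let $T_k$ be the maximum of $\sum q(R_i)$ over families of at most $k$ disjoint rectangles. Part (a) rests on two propositions.

**Proposition 1.** $ET_k\le C\,LL(k)$.

**Proposition 2.** *For each $\lambda>0$ there is a random set $B_\lambda$ of grid points, with $E\#B_\lambda\le C\lambda^{-2}$, having the following property. For each integer $n\ge3$, off an event of probability at most $C(1+\lambda^{-2})n^{-1}\log n$, every rectangle $R=(a,b]\times(s,t]$ with $|M(R)|>24\lambda$ satisfies at least one of*

*(P1) $[a,b]\times(s,t]$ contains a point of $B_\lambda$;*

*(P2) $R$ contains a rectangle $R'$ with $q(R')>\lambda^2/\log n$.*

In a disjoint family, at most $2\#B_\lambda$ rectangles satisfy (P1).

*Proof of Theorem 1(a).* Since $M$ is almost surely bounded, we may suppose that $\psi$ is a positive constant on $(24,\infty)$. Put $w_j=4^j\psi(48\cdot2^{-j})$ for $j\ge0$. Convergence of the integral gives $\sum w_j<\infty$.

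Divide the indices into the groups $G_0=\{0,1,2,3\}$ and $G_l=\{j:2^{2^l}\le j<2^{2^{l+1}}\}$, $l\ge1$. The function $g(x)=\psi(x)x^{-2}\log(1/x)$ must be nondecreasing near $0$, since otherwise the integral would diverge. A change of variable shows that $u\mapsto g(\exp(-e^u))$ is integrable at infinity, and this function is eventually nonincreasing. For large $l$ and $j\in G_l$, the number $jw_j$ is at most a constant times its value at $u=2^{l-1}$. Cauchy's condensation test gives
$$\sum_l2^l\max_{j\in G_l}(j+1)w_j<\infty. \tag{2.1}$$

Fix an integer $m\ge3$. For each $j\ge0$, apply Proposition 2 with $\lambda=2^{-j}$ and $n=n_j=m16^j$. Let $\nu_l=\max_{j\in G_l}n_j$ and $k_l=\nu_l^2$. Let $\Omega_m$ be the event that none of the exceptional events occurs and that $T_{k_l}<\nu_l$ for all $l$. By the two propositions, $P(\Omega_m)\to1$ as $m\to\infty$, uniformly in the grid.

Work on $\Omega_m$ and take any disjoint family. The level of a rectangle with $M(R)\ne0$ is the least $j\ge0$ with $|M(R)|>24\cdot2^{-j}$. At that level $\psi(|M(R)|)\le4^{-j}w_j$. If (P2) holds, then
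$$\psi(|M(R)|)\le w_j(\log n_j)\,q(R')\quad\text{and}\quad q(R')>1/n_j .$$
Since $T_{k_l}<\nu_l$, the second inequality shows that fewer than $k_l$ rectangles with level in $G_l$ satisfy (P2). Consequently, on $\Omega_m$,
$$V_\psi\le2\sum_j4^{-j}w_j\,\#B_{2^{-j}}+\sum_lT_{k_l}\max_{j\in G_l}w_j\log n_j .$$
We have $LL(k_l)\le C_m2^l$. So by (2.1), the expectation of the right side is bounded in terms of $m$ and $\psi$ alone. The variations over finite grids are therefore tight, and their increasing limit is almost surely finite. q.e.d.

*Proof of Proposition 1.* We first derive from Taylor's theorem that a one-parameter martingale $X$ with $X_0=0$ satisfies
$$ES_k(X)\le C\,LL(k)\,EX_N^2. \tag{2.2}$$
Brownian motion $\beta$ on $[0,1]$ has finite variation for the function $x^2/LL(1/x)$ [18]. Increments smaller than $k^{-1/2}$ contribute at most $1$ to $S_k(\beta)$. Hence the seminorm
$$G=\sup_k\big(S_k(\beta)/LL(k)\big)^{1/2}$$
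is finite almost surely, and $EG^4<\infty$ by Fernique's theorem [8].

By Skorokhod embedding [16], we may take $X$ to be Brownian motion observed at increasing stopping times. The last of them, $\tau$, has $E\tau=EX_N^2$. Let $G^{(j)}$ be the copy of $G$ obtained by rescaling the increments on $[2^j,2^{j+1}]$, $j\in\mathbb Z$. The triangle inequality and Hölder's inequality give
$$\Big(\frac{S_k(X)}{LL(k)}\Big)^{1/2}\le\sum_{2^j<\tau}2^{j/2}G^{(j)}\le C\tau^{1/4}\Big(\sum_{2^j<\tau}2^j(G^{(j)})^4\Big)^{1/4}.$$
Since $G^{(j)}$ is independent of $\{\tau>2^j\}$, the last sum has expectation at most $CE\tau$. Squaring and using Cauchy–Schwarz proves (2.2).

Disjoint rectangles that contain a common time have disjoint first sides. Therefore
$$T_k\le\sum_t\big(S_k(D_t)+E_{t-1}S_k(D_t)\big).$$
By commutation, $b\mapsto D_t((0,b])$ is a martingale. Also $\sum_tED_t((0,N])^2\le1$. Now apply (2.2). q.e.d.

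Three more facts are needed for Proposition 2. The first is due to Bercu and Touati [2].

**Proposition 3.** *Let $\sigma$ be a stopping time for the time filtration, and let $I$ be an interval known at time $\sigma$. Given the past at $\sigma$, the probability that some $t\ge\sigma$ has*
$$|M(I\times(\sigma,t])|\ge u\quad\text{and}\quad q(I\times(\sigma,t])\le y$$
*is at most $2e^{-u^2/2y}$.*

*Proof.* For real $v$ we have $e^{v-v^2/2}\le1+v+v^2/2$. It follows that $\exp\big(\theta M(I\times(\sigma,t])-\theta^2q(I\times(\sigma,t])/2\big)$ is a supermartingale. Take $\theta=\pm u/y$ and use the maximal inequality. q.e.d.

The second is the stopping argument behind the jump inequality [3, 14]. Put $Q(I)=Y_N(I)^2+q(I\times(0,N])$.

**Proposition 4.** *The largest number of disjoint intervals with $Q(I)>\lambda^2$ has expectation at most $12\lambda^{-2}$.*

*Proof.* We have $Q(I)=\sum_{x,y\in I}K(x,y)$, where
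$$K(x,y)=Y_N(x)Y_N(y)+\sum_t\big(D_t(x)D_t(y)+E_{t-1}[D_t(x)D_t(y)]\big).$$
This kernel is positive semidefinite, so $\sqrt Q$ obeys the triangle inequality. By commutation, $K(x,y)$ is $\mathcal F^1_y$-measurable for $x\le y$, and $E^1_{y-1}K(x,y)=0$ for $x<y$.

Read the sites from left to right, closing a block as soon as its $Q$ exceeds $\lambda^2/4$. Whether $x<y$ lie in the same block is decided by $\mathcal F^1_{y-1}$. So the sum of $Q$ over the blocks has expectation $\sum_xEK(x,x)\le3$, and the expected number of closed blocks is at most $12\lambda^{-2}$. By the triangle inequality, every interval with $Q(I)>\lambda^2$ contains the last site of a closed block. q.e.d.

We now describe the cutting procedure. At time $0$ there is one cell, $(0,N]$. At each time $t$, repeat the following step as long as some cell with at least two sites contains an interval $I$ with $|Y_t(I)|>3\lambda$. All choices are made by a fixed rule.

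I. If some site $x\in I$ has $|Y_t(x)|>\lambda$, make $\{x\}$ a cell and *mark* it.

II. Otherwise cut $I$ where its partial sums first exceed $\lambda$ in absolute value. Both parts have $|Y_t|>\lambda$. Make them cells and mark them.

In either case the remaining pieces of the old cell, of which there are at most two, become unmarked cells. Let $\Gamma_t$ be the set of endpoints of cells when the work at time $t$ is finished. Then
$$|Y_t(I)|\le3\lambda\quad\text{if the interval $I$ is a proper part of a cell at time $t$.} \tag{2.3}$$
Let $B_\lambda=\{(x,t):x\in\Gamma_t\setminus\Gamma_{t-1}\}$. Its size is at most three times the number $L$ of cells ever marked.

**Proposition 5.** $EL\le1800\lambda^{-2}$.

*Proof.* The cells form a tree, whose leaves are disjoint intervals. We claim that $L$ is at most three times the number of marked leaves.

For a cell that is split, let $a$ and $b$ be the numbers of marked cells and marked leaves strictly below it. We show $a-3b\le-2$ by induction from the leaves. A child that is a marked leaf contributes $-2$ to $a-3b$. A marked child that is itself split contributes, with its descendants, at most $-1$. An unmarked child contributes at most $0$. Step I produces a marked leaf and step II produces two marked children, so the claim follows.

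Call a cell $I$, marked at time $s$, *spoiled* if
$$|Y_N(I)-Y_s(I)|\ge\lambda/2\quad\text{and}\quad q(I\times(s,N])\le\lambda^2/25 .$$
By Proposition 3 this has conditional probability at most $2e^{-25/8}<1/6$. So the expected number of spoiled cells is at most $EL/6$.

A marked cell that is not spoiled has $Q(I)>\lambda^2/25$, because $|Y_s(I)|>\lambda$. By Proposition 4, the expected number of such leaves is at most $300\lambda^{-2}$. Hence
$$EL\le3(EL/6+300\lambda^{-2}).$$
Since $L\le2N$, we may rearrange. q.e.d.

*Proof of Proposition 2.* Proposition 5 gives the bound on $E\#B_\lambda$. Put $y=\lambda^2/\log n$, and number the points of $\Gamma_N$ in order of appearance.

For each pair among the first $n$ points, let $I'$ be the interval between them. Define *clock times* for the pair as follows. The first is the time at which both points are present. The one following $\sigma$ is the first $t$ with $q(I'\times(\sigma,t])>y$. The exceptional event is the union of three events:

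1. $\#\Gamma_N>n$.
2. $T_1>(n-1)y$.
3. For one of the pairs and one of its first $n$ clock times $\sigma$, some $t$ has $|M(I'\times(\sigma,t])|\ge6\lambda$ and $q(I'\times(\sigma,t])\le2y$.

Propositions 5 and 1 bound the first two probabilities as required. By Proposition 3, the third is at most $2n^3n^{-9}$. Off the second event, no pair has more than $n$ clock times.

Suppose that we are off the exceptional event, that $|M(R)|>24\lambda$, and that (P1) fails. Then $\Gamma_s\cap[a,b]=\Gamma_t\cap[a,b]$. Let $I'$ be the interval between the extreme points of this set, taken to be empty if the set has fewer than two points. Put $R'=I'\times(s,t]$. Applying (2.3) at times $s$ and $t$ gives $|M(R)-M(R')|\le12\lambda$. So $|M(R')|>12\lambda$, and in particular $I'$ is not empty.

Let $\sigma$ be the last clock time of $I'$ not exceeding $s$. One of $M(I'\times(\sigma,s])$ and $M(I'\times(\sigma,t])$ exceeds $6\lambda$ in absolute value. If $q(R')\le y$, both rectangles have $q\le2y$, and the third event has occurred. Hence (P2) holds. q.e.d.

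We turn to part (b). The use of critical branching was suggested by Tao's account [17] of Carleson's counterexample for the bidisc [6].

**Proposition 6.** *Let $n\ge2$ and $r\ge1$ be integers and let $\varepsilon>0$. In any rational square there are a predictable $\varphi$ with $E\int\varphi^2=2rn\varepsilon^2$, and a random family of disjoint rectangles of expected size at most $2rn$, such that the sheet integral of $\varphi$ satisfies*
$$\sum\psi(|M(R)|)\ge c\,rn\varepsilon^2\int_\varepsilon^{\varepsilon n/2}\psi(x)x^{-3}dx$$
*with probability at least $1-Cn/r$.*

*Proof.* First let $r=1$. Take the complete binary tree with generations $0,\dots,2n-1$. Let $\alpha(v)$ and $\alpha'(v)$ be the ranks of $v$ in the two depth first orders in which parents come first, one visiting left children before right children and the other doing the opposite. Then $u$ is an ancestor of $v$, or equals $v$, exactly when $\alpha(u)\le\alpha(v)$ and $\alpha'(u)\le\alpha'(v)$.

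Divide the square into a grid of equal small squares, and give $v$ the one in position $(\alpha(v),\alpha'(v))$. Let $\xi_v$ be the increment of $W$ on it, normalized to have variance $1$. Call $v$ *positive* if $\xi_v>0$, and *reached* if all its strict ancestors are positive.

On the square of each reached $v$, let $\varphi$ be the constant whose integral against $dW$ is $\varepsilon\xi_v$. Let $\varphi=0$ elsewhere. The squares of ancestors lie strictly below and to the left, so $\varphi$ is predictable. Each generation has on average one reached vertex, so $E\int\varphi^2=2n\varepsilon^2$.

To a descending path from $u$ to $v$ attach the smallest rectangle containing their squares. It contains the squares of the vertices of the path and meets no others. Moreover, disjoint paths give disjoint rectangles. Indeed, suppose the rectangles of $[u,v]$ and $[u',v']$ meet. Comparing coordinates shows that both $u$ and $u'$ lie on the ancestral lines of both $v$ and $v'$. The later of $u$ and $u'$ then belongs to both paths.

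Let $H(u)$ be the largest number of vertices in a descending path of positive vertices starting at $u$. Of two siblings, call the one with larger $H$ *preferred*, breaking ties to the left. For each reached positive $v$ of generation less than $n$, start at its non-preferred child and follow preferred children as long as the vertices are positive. The resulting path, possibly empty, has as many vertices as the smaller $H$ of the two children of $v$. These paths are disjoint, since each begins at the last non-preferred vertex on the ancestral line of any of its members. Their rectangles form our family.

For $1\le m\le n$ and a vertex of generation at most $n$, the probability $p_m$ that $H\ge m$ satisfies $p_m=p_{m-1}-p_{m-1}^2/2$, with $p_0=1$. By induction $p_m\ge1/(m+1)$. Let $A_v$ be the event that $v$ supplies a path with at least $m$ vertices, and let $N_m=\sum_v1_{A_v}$. Then $EN_m=np_m^2/2$.

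For the second moment, first let $v$ and $w$ be incomparable, with last common ancestor in generation $j$. Then $P(A_v\cap A_w)=2^{j+1}P(A_v)P(A_w)$. The sum of $P(A_v)$ over a subtree rooted in generation $j+1$ is at most $2^{-j-1}EN_m$. So these pairs contribute at most $n(EN_m)^2$. If $v$ is a strict ancestor of $w$, then $P(A_v\cap A_w)\le p_mP(A_w)$, by considering the child of $v$ that does not lead to $w$. Since $np_m\ge1/2$,
$$EN_m^2\le n(EN_m)^2+(1+2np_m)EN_m\le17n(EN_m)^2. \tag{2.4}$$

The $|\xi_v|$ are independent of the signs. By the Paley–Zygmund inequality, a path with $h$ vertices has $\sum\xi_v\ge h/2$ with conditional probability at least $c$. Let $N_m'\le N_m$ count only the paths with this property, so that $EN_m'\ge cEN_m$. Then
$$\sum\psi(|M(R)|)\ge X:=\sum_{m=1}^n\big[\psi(\varepsilon m/2)-\psi(\varepsilon(m-1)/2)\big]N_m' .$$
Summation by parts gives
$$EX\ge cn\sum_{m\le n}\psi(\varepsilon m/2)m^{-3}\ge cn\varepsilon^2\int_\varepsilon^{\varepsilon n/2}\psi(x)x^{-3}dx .$$
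By (2.4) and Minkowski's inequality, $EX^2\le Cn(EX)^2$.

For general $r$, put independent copies in $r$ disjoint subsquares and use Chebyshev's inequality. q.e.d.

*Proof of Theorem 1(b).* For $i\ge1$ use Proposition 6 in the square $[2^{-i},2^{1-i}]^2$, with $\varepsilon=4^{-i}/n$ and $r=8^in/2$. Take $n$ so large that the integral in the proposition exceeds $4^i$. Then $E\int\varphi^2=2^{-i}$, and the sum is at least $c2^i$ except with probability $C8^{-i}$. Add the integrands and apply the Borel–Cantelli lemma. q.e.d.

## 3. Proof of Theorem 2

For the upper bound, apply Proposition 2 with $n=k^5$ at each power of two $\lambda\in[k^{-1},k]$. The exceptional events, together with $\{M^*>k\}$, have probability at most $C/k$. Since $S_k\le k(M^*)^2$, Cauchy–Schwarz shows that they contribute at most $C$ to $ES_k^{1/2}$.

Off these events, rectangles with $|M(R)|\le48/k$ contribute at most $C$ to $S_k$. Each other rectangle has $24\lambda<|M(R)|\le48\lambda$ for one of our values of $\lambda$. Thus
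$$S_k\le C+C\sum_\lambda\lambda^2\#B_\lambda+C\,T_k\log k. \tag{3.1}$$
The right side has expectation at most $C\,LL(k)\log k$. Monotone convergence removes the grid.

For a sheet integral use $q(R)=\int_R\varphi^2$ instead. Proposition 3 becomes the usual exponential inequality for continuous martingales. Proposition 4 holds with
$$K(x,y)=Y_N(x)Y_N(y)+1_{\{x=y\}}\,q(\{x\}\times(0,N]).$$
The proofs of Propositions 5 and 2 are unchanged. Now $T_k\le\int\varphi^2$, so the right side of (3.1) has expectation at most $C\log k$.

For the lower bound, use Proposition 6 with $\psi(x)=x^2$, $r=C_1n$ and $2rn\varepsilon^2=1$, where $C_1$ is a large integer. With probability at least $1/2$, the family has at most $8C_1n^2$ members and $\sum M(R)^2\ge c\log(n/2)$. Take $n=\lfloor(k/8C_1)^{1/2}\rfloor$. For bounded $k$, the sheet itself gives the inequality. q.e.d.

## 4. Proof of Theorem 3

For the lower bound, let $m=\lfloor d/2\rfloor$. Multiply $m$ independent copies of the last example, each with its own pair of parameters and with $\lfloor k^{1/m}\rfloor$ rectangles. If $d$ is odd, multiply also by an independent Brownian motion. Products of disjoint families are disjoint, and the sums of squares multiply.

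For the upper bound we work on a finite grid and prove slightly more. The *overlap* of a list of boxes is the largest number of them containing one site. Let $\widetilde S_k(M)$ be the maximum, over lists of at most $k$ boxes, of $\sum M(R_i)^2$ divided by the overlap. We show by induction on $d$ that
$$E\widetilde S_k(M)\le C(\log k)^{2d}Ef^2. \tag{4.1}$$
For $d=0$ there is one box, its increment is $f$, and (4.1) is trivial. Let $d\ge1$ and $Ef^2\le1$. We may assume that $k$ is large.

Treat the last coordinate as time. Define $Y_t$, $D_t$ and $q$ as before, with $(d-1)$-dimensional boxes in place of intervals. Proposition 3 and the bound on $M^*$ remain valid. Put $n=k^2$, $h=4dn$, and
$$U=\max_t\widetilde S_h(Y_t)+\sum_t\big(\widetilde S_h(D_t)+E_{t-1}\widetilde S_h(D_t)\big).$$
Both $Y_t$ and $D_t$ are the increment functions of $(d-1)$-parameter martingales. Since $\widetilde S_h^{1/2}$ is a seminorm, $\widetilde S_h(Y_t)^{1/2}$ is a submartingale in $t$. The induction hypothesis and Doob's inequality give
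$$EU\le C(\log k)^{2d-2}.$$
Also, any list of at most $h$ boxes with overlap $m$ has $\sum q(R_i)\le mU$.

Fix $s>0$. Put $\delta=s/k$ and $\eta=c_0\delta$, where $c_0<1$ is a small constant to be chosen. Let $\sigma_0=0$. Let $\sigma_{j+1}$ be the first $t>\sigma_j$ at which $|Y_t(A)-Y_{\sigma_j}(A)|>\delta$ for some box $A$, or $\infty$ if there is none. By *stage* $j$ we mean a finite time $\sigma_j$ with $1\le j\le n$.

At each stage we add cuts on each of the first $d-1$ axes. Scan the axis from the left. When the part scanned first contains the side of a box $A$ with $|Y_{\sigma_j}(A)|>\eta$, cut on both sides of the current site and restart after it. Do this at most $n$ times, and keep all cuts from earlier stages. Each axis then has at most $2n^2+1$ cells.

The boxes found in one scan are disjoint. So if $U\le c_0^2s^2=n\eta^2$, every scan is completed, and
$$|Y_{\sigma_j}(A)|\le\eta\quad\text{if some side of $A$ is a proper part of a cell of stage $j$.} \tag{4.2}$$

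Call a box a $j$-*box* if its sides are unions of cells of stage $j$. Let $\Omega_s$ be the event that
$$M(R)^2\le\eta^2+C\,q(R)\log k \tag{4.3}$$
for every stage $j$, every $j$-box $A$, and every $R=A\times(\sigma_j,t]$ with $q(R)\le s^2$. There are at most $k^C$ pairs $(j,A)$, and the $j$-boxes are known at time $\sigma_j$. Apply Proposition 3 to each pair, with $y$ running over the powers of two between $\eta^2/(C\log k)$ and $2s^2$. If the constant in (4.3) is large enough, we get
$$P(\Omega_s^c)\le k^{-2}P(\sigma_1<\infty)\le k^{-2}P(M^*>s/k). \tag{4.4}$$

**Proposition 7.** *On $\Omega_s\cap\{U\le c_0^2s^2\}$, consider any list of $p\le n$ boxes $R=A\times(\sigma_i,\sigma_j]$, where $0\le i<j$ and $j$ is a stage. If the list has overlap $m$, then*
$$\sum M(R)^2\le C_2\,p\eta^2+Cm(\log k)^2U,$$
*where $C_2$ does not depend on $c_0$.*

*Proof.* We use the heavy child device of Sleator and Tarjan [15]. On each axis, choose a representative site in every cell of the last stage. Going backward, let each cell inherit the representative of the child that contains the most cells of the last stage.

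Let $\phi_j(w)$ be obtained from the site $w$ by replacing each coordinate by the representative of its cell at stage $j$. Let $\phi_0(w)$ be a dummy point lying in no box. A coordinate of $\phi_j(w)$ can change from one stage to the next only when the number of last stage cells in its current cell is at least halved. So the sequence $\phi_0(w),\phi_1(w),\dots$ consists of at most $C\log k$ runs of equal values.

For a box of the list put $A_j=\phi_j^{-1}(A)$. This is a $j$-box, possibly empty, and $A_0$ is empty. Changing one side at a time and using (4.2), we find $|Y_{\sigma_j}(A)-Y_{\sigma_j}(A_j)|\le2d\eta$. Therefore $M(R)$ is within $4d\eta$ of
$$M(A_i\times(\sigma_i,\sigma_j])+Y_{\sigma_j}(A_j\setminus A_i)-Y_{\sigma_j}(A_i\setminus A_j). \tag{4.5}$$

If $(w,t)\in A_i\times(\sigma_i,\sigma_j]$, then $(\phi_i(w),t)\in R$. So the boxes in the first term have overlap at most $Cm\log k$.

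The same bound holds for the sets $A_i\triangle A_j$. If $w\in A_j\setminus A_i$, the run containing $j$ begins at some $e\in(i,j]$, and $(\phi_e(w),\sigma_e)\in R$. If $w\in A_i\setminus A_j$, the run containing $i$ ends at some $e\in[i,j)$, and $(\phi_e(w),\sigma_{e+1})\in R$. Each run thus accounts for at most $2m$ members of the list.

Each of the two differences in (4.5) is a disjoint union of at most $2d$ $j$-boxes $A'$. For these we write
$$Y_{\sigma_j}(A')=Y_N(A')-M(A'\times(\sigma_j,N]).$$
The squares of the terms $Y_N(A')$ sum to at most $CmU\log k$. Inequality (4.3) applies to all the other terms, and their values of $q$ sum to at most $CmU\log k$. Each $M(R)$ has been split into a bounded number of terms, so the proposition follows. q.e.d.

Choose $c_0$ with $C_2c_0^2\le1/2$. Suppose that $\Omega_s$ occurs and that $U\le c_1s^2(\log k)^{-2}$, with $c_1$ small.

If $\sigma_n$ were finite, there would be $n$ disjoint boxes $A\times(\sigma_{j-1},\sigma_j]$ with increments exceeding $\delta$ in absolute value. Proposition 7 would give $s^2\le s^2/2+Cc_1s^2$, which is false. So $\sigma_n=\infty$.

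Now take any list of at most $k$ boxes, and round their time endpoints down to the nearest $\sigma_j$. This changes each increment by at most $2\delta$. It does not increase the overlap, because a rounded box contains $(w,\sigma_j)$ exactly when the original does. Proposition 7 gives
$$\widetilde S_k(M)\le9k\delta^2+Cc_1s^2\le s^2 .$$
Together with (4.4), this proves
$$P(\widetilde S_k(M)>s^2)\le P\big(U>c_1s^2(\log k)^{-2}\big)+k^{-2}P(M^*>s/k).$$
Integration against $2s\,ds$ gives (4.1), and Theorem 3 follows. q.e.d.

Finally we prove (1.1). The right half follows from $Z_k\le(kS_k)^{1/2}$.

For the left half, multiply a $(d-1)$-parameter martingale $M'$ by an independent Brownian motion. Given $M'$, take at most $k/2$ disjoint boxes with nonzero increments $h_i$, and put $S=\sum h_i^2$. Over the $i$-th box, divide the last axis into $k_i=\lceil kh_i^2/2S\rceil$ equal parts. This makes at most $k$ boxes. The conditional mean of the sum of their absolute increments is
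$$\sqrt{2/\pi}\sum|h_i|\sqrt{k_i}\ge\sqrt{kS/\pi}.$$
Hence $EZ_k\ge\sqrt{k/\pi}\;ES_{\lfloor k/2\rfloor}(M')^{1/2}$. For $d\ge3$, apply Theorem 3. For $d=2$, let $M'$ be Brownian motion. Its $2$-variation is infinite [18], so $EZ_k/\sqrt k\to\infty$.
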